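\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\sat}{\mathop{\rm sat}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Mirror Descent with Logarithmic Dimension Dependence via Saturating Inductors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed convex optimization over the probability simplex in $\mathbb{R}^n$, where each node of an undirected graph holds a smooth cost and a private non-smooth term. The RLC method of Yu and A\c{c}\i kme\c{s}e converges at rate $\mathcal{O}(1/K)$, but we show that it can need order $\sqrt n$ iterations to reach constant accuracy. We propose a circuit whose inductors saturate and whose inductances follow the node potentials. At the same cost per iteration, its bound contains the $\ell_\infty$ norm of the optimal multiplier in place of the $\ell_2$ norm, and its smoothness term decays as $1/K^2$. For Lipschitz costs, the number of communication rounds drops from $\widetilde{\mathcal{O}}(\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$ to $\mathcal{O}(\ln n/\varepsilon)$, times the mean distance to a central node. On every connected graph, this is optimal up to logarithms among permutation-equivariant methods. We also treat noisy gradients, unknown multipliers and linearly coupled variables.
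\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, mirror descent, area convexity
\end{IEEEkeywords}

\section{Introduction}
In distributed optimization, the nodes of a graph minimize the sum of their private convex costs while talking only to their neighbors. When the variable is a probability vector of large dimension $n$, mirror descent with the entropy is the natural local update, since its centralized guarantees depend on $n$ only through $\ln n$ \cite{beck}.

Existing distributed mirror descent methods that allow private non-smooth terms either keep this property or converge at rate $1/K$; see Tab.~\ref{tab}. Distributed dual averaging \cite{duchi} keeps it, at rate $1/\sqrt K$. Yu and A\c{c}\i kme\c{s}e \cite{yu} discretize an RLC circuit and prove an $\mathcal{O}(1/K)$ bound on the Lagrangian gap, with one gradient, one mirror step and one exchange per iteration. Their bound contains the Euclidean norm of an optimal multiplier, which can be of order $\sqrt n$ even for costs that are $1$-Lipschitz in $\ell_1$. The same norm appears in Bregman methods of multipliers \cite{wang,pdmm} and in the sliding methods \cite{llz,loz}, the last of which has optimal gradient complexity. A different strongly convex dual regularizer does not help, because any function that is $1$-strongly convex in $\ell_\infty$ varies by order $n$ on the unit cube \cite{sherman}. The optimal methods of \cite{scaman,lilin} are Euclidean. The recent Bregman methods \cite{qiu,xu} bound stationarity measures of non-convex problems, and \cite{xu}, which allows private regularizers, again updates its multipliers in the Euclidean metric.

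This comparison leads to the following question.

\emph{Can a distributed mirror descent method have both the $\mathcal{O}(1/K)$ rate and a logarithmic dependence on the dimension, at the cost per iteration of the RLC method?}

We show that it can, for the entropy on the simplex. Our contributions are as follows.
\begin{enumerate}
\item We give an explicit single-loop method with error $\mathcal{O}\big(\ln n\,(\sum_i\beta_i/K^2+\sum_e c_e/K)\big)$. Here $\beta_i$ is the $\ell_1$ smoothness constant of node $i$, and $c_e$ bounds the $\ell_\infty$ norm of the multiplier on edge $e$. Private regularizers and constraints are allowed. Gradient noise enters only through its $\ell_\infty$ norm.
\item We remove the need to know $c_e$. The resulting theorem has the form of \cite[Thms.~1 and~3]{yu}, with the squared $\ell_2$ norm of each edge multiplier replaced by $\mathcal{O}(\ln^2 n)$ times its squared $\ell_\infty$ norm. With restarts, it gives an $\mathcal{O}(1/K^2)$ rate for smooth problems.
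\item We extend the results to linearly coupled variables. This saves a square root of the support size, up to logarithms, in the distributed computation of Wasserstein barycenters.
\item We prove that the factor $\sqrt n$ is really present in the RLC method, and that our $1/K$ term is optimal up to logarithms on every graph, within a broad class of methods.
\end{enumerate}

Our energy function adapts Sherman's area-convex regularizer for bilinear games between a simplex and a box \cite{sherman}. That regularizer has been used for centralized optimal transport \cite{jst} and barycenters \cite{dt}. These methods take two proximal steps per iteration and compute each by alternating minimization, which \cite{jt} reduces to a constant number of passes. What is new here is a discretization with a single mirror step, an analysis that admits arbitrary convex terms, acceleration and noise, and the adaptation to an unknown box. We also use the extrapolation of \cite{cp,rs}, composite dual averaging \cite{xiao}, and the acceleration of the smooth part of a saddle point problem \cite{clo}.

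After the preliminaries in \S\ref{sec:pre}, we present the method in \S\ref{sec:method} and analyze it in \S\ref{sec:conv}. We treat unknown multipliers in \S\ref{sec:adapt} and linear coupling in \S\ref{sec:lin}. Lower bounds are in \S\ref{sec:low}, and \S\ref{sec:end} concludes.

\begin{table}[t]
\caption{Error bounds after $K$ rounds on the simplex, for a fixed graph, $1$-Lipschitz costs and tuned parameters. Logarithms are omitted.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Objective function & Multiplier norm & Convergence\\ \hline\hline
\cite{duchi} & non-smooth & none & $1/\sqrt K$\\
\cite{pdmm,llz} & non-smooth & $\ell_2$ & $\sqrt n/K$\\
\cite{yu} & smooth, private regularizers & $\ell_2$ & $\beta/K+\sqrt n/K$\\
\cite{loz} & smooth, private constraints & $\ell_2$ & $\beta/K^2+\sqrt n/K$\\
This work & smooth, private regularizers and constraints & $\ell_\infty$ & $\beta/K^2+1/K$\\ \hline
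\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
Squares, square roots, logarithms and quotients of vectors are taken entrywise. The map $\sat$ clips each entry to $[-1,1]$, with $\sat(t/0)=\operatorname{sign}(t)$ and $\operatorname{sign}(0)=0$. We write $A_k=k(k+1)/2$. Throughout, $n\ge2$ and $M=\ln n+2>2.69$.

\subsection{Graph theory}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected undirected graph with $N\geq2$ nodes. Orient each edge $e=(a,b)$ arbitrarily, and let $E_{ae}=1$, $E_{be}=-1$ and $E_{ie}=0$ for the other nodes $i$. For $x=(x_i)_{i\in\mathcal V}$ with $x_i\in\mathbb{R}^n$, put
\[
d_e(x)=x_a-x_b,\qquad m_e(x)=\tfrac12(x_a+x_b).
\]
For edge weights such as $(c_e)$, a node subscript denotes the sum over incident edges, $c_i=\sum_{e\ni i}c_e$. The set of edges leaving $S\subseteq\mathcal V$ is $\partial S$. Let
\[
W=\min_{o\in\mathcal V}\sum_{i\in\mathcal V}\dist(i,o).
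\]
Fix a minimizing node $o$ and a shortest-path tree rooted at $o$. Let $D$ be its depth, and let $N_e$ be the number of nodes below the tree edge $e$. Then $\sum_eN_e=W$ and $N/2\le W\le ND$.

\subsection{Convex analysis}
Let $X_0$ be the probability simplex in $\mathbb{R}^n$ and $X=X_0^{N}$. For $v,v'\in X_0$, define
\[
\psi(v)=\ln n+\ip{v}{\ln v},\qquad B(v,v')=\ip{v}{\ln (v/v')},\qquad h(v,v')=\norm{\sqrt v-\sqrt{v'}}_2 ,
\]
where coordinates with $v_j=0$ contribute zero to $\psi$ and $B$. Thus $B$ is the Bregman divergence of $\psi$, and $\psi(v)=B(v,\mathbf 1/n)\in[0,\ln n]$. The Hellinger distance $h$ is a metric bounded by $\sqrt2$. We use the standard inequalities \cite[\S2.4]{tsybakov}
\begin{equation}\label{eq:div}
\norm{v-v'}_1^2\le 2B(v,v'),\qquad h(v,v')^2\le B(v,v'),\qquad \norm{v-v'}_1\le 2h(v,v').
\end{equation}

\begin{lemma}\label{lem:prox}
Let $\phi:X_0\to\mathbb{R}\cup\{+\infty\}$ be proper, closed and convex, and let $\kappa>0$. Then $\phi+\kappa\psi$ has a unique minimizer $v^+$, and for all $v\in X_0$,
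\[
\phi(v)+\kappa\psi(v)\ge\phi(v^+)+\kappa\psi(v^+)+\kappa B(v,v^+).
\]
\end{lemma}
\begin{proof}
Compactness gives existence and strict convexity gives uniqueness. Let $\phi(v)<\infty$ and $v_t=v^++t(v-v^+)$. Optimality of $v^+$ and convexity of $\phi$ give $0\le\phi(v)-\phi(v^+)+\kappa(\psi(v_t)-\psi(v^+))/t$. As $t\downarrow0$, the quotient tends to $\psi(v)-\psi(v^+)-B(v,v^+)$.
\end{proof}

\begin{lemma}\label{lem:lip}
For all $v,v'\in X_0$, $|\psi(v)-\psi(v')|\le 2M\,h(v,v')$.
\end{lemma}
\begin{proof}
For $s\in(0,1]$ we have $s\ln(1/s^2)=s\ln n+s\ln\frac1{ns^2}\le s\ln n+1/\sqrt n$. So the derivative of $s^2\ln s^2$ is at most $2s(\ln n+1)+2/\sqrt n$ in absolute value. The segment from $\sqrt v$ to $\sqrt{v'}$ lies in the unit Euclidean ball. On it, the gradient of $\sum_js_j^2\ln s_j^2$ therefore has Euclidean norm at most $2(\ln n+1)+2=2M$.
\end{proof}

\section{Method}\label{sec:method}
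We consider the composite problem of \cite{yu} on the simplex:
\begin{equation}\label{eq:prob}
\underset{x\in X}{\text{minimize}}\quad f(x)+g(x):=\sum_{i}f_i(x_i)+\sum_ig_i(x_i)\qquad\text{subject to}\quad d_e(x)=0,\ e\in\mathcal E .
\end{equation}

In the circuit of \cite{yu}, $x_i$ is the potential of node $i$ and $\nabla\psi(x_i)$ is the charge of its capacitor. The multiplier on an edge is the current through a linear inductor. If the mass is spread over many coordinates, every voltage is of order $1/n$, so a current of order one builds up slowly. A smaller inductance would speed this up, but it violates the step size condition, which must also cover coordinates that carry mass of order one.

We therefore give each coordinate its own inductance, proportional to the mean potential $m_e(x)$, and let the current saturate at a \emph{rating} $c_e$. With flux $\varphi_e$ and current $c_eu_e$, the inductor obeys
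\[
\tfrac{d}{dt}\varphi_e=d_e(x),\qquad u_e=\sat\big(\varphi_e/m_e(x)\big).
\]
Its magnetic energy $\frac{c_e}2\ip{m_e(x)}{u_e^2}$ depends on the potentials. The derivative of this energy in $x_i$, which is $\frac{c_e}4u_e^2$, acts as an extra charge at each endpoint.

This picture only motivates the following iteration. Start from $x_i^0=y_i^0=\mathbf 1/n$ and $\theta_i^0=0$. For $k\ge1$, let
\begin{equation}\label{alg}\tag{S-RLC}
\begin{aligned}
z^k&=(A_{k-1}y^{k-1}+kx^{k-1})/A_k,\\
u_e^k&=\sat\Big(\frac{A_k\,d_e(z^k)}{k\,m_e(x^{k-1})}\Big),\\
\theta_i^k&=\theta_i^{k-1}+k\Big(\nabla f_i(z_i^k)+\eta_i^k+\sum_{e\ni i}E_{ie}c_eu_e^k\Big),\\
x_i^k&=\argmin_{v\in X_0}\ \Big\langle\theta_i^k+\frac k4\sum_{e\ni i}c_e(u_e^k)^2,v\Big\rangle+A_kg_i(v)+\big(b_i^k+22(k+1)c_i\big)\psi(v),\\
y^k&=(A_{k-1}y^{k-1}+kx^k)/A_k .
\end{aligned}
\end{equation}
Here $\eta_i^k$ is gradient noise, and the weights $0\le b_i^0\le b_i^1\le\cdots$ are chosen below. The output is $y^K=\sum_{k=1}^Kkx^k/A_K$.

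\begin{remark}
In each iteration, node $i$ evaluates one gradient, takes one composite mirror step, and sends the single vector $x_i^k$ to its neighbors. Both endpoints of $e$ can then update the flux $A_kd_e(y^k)=\sum_{s\le k}s\,d_e(x^s)$ and compute $u_e^{k+1}$ in $\mathcal O(n)$ operations. This is the cost of the method in \cite{yu}. If $g_i=0$, the mirror step is a softmax.
\end{remark}

\section{Convergence}\label{sec:conv}
We work under the following assumption.
\begin{assumption}\label{asp}
\begin{enumerate}
\item Each $f_i$ is convex and differentiable on $X_0$, and $f_i(v')\le f_i(v)+\ip{\nabla f_i(v)}{v'-v}+\frac{\beta_i}2\norm{v'-v}_1^2$ for all $v,v'\in X_0$.
\item Each $g_i:X_0\to\mathbb R\cup\{+\infty\}$ is closed and convex. Problem \eqref{eq:prob} has a solution $x^\star$ with finite value $F^\star$.
\end{enumerate}
\end{assumption}
The Euclidean $\beta$-smoothness assumed in \cite{yu} implies the first condition with $\beta_i=\beta$. Let $\Psi=\max_i\psi(x_i^\star)\le\ln n$. In this section the ratings $c_e\ge0$ are fixed, with $c_i>0$ for all $i$.

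We measure progress by the penalized objective
\[
P_c(x)=f(x)+g(x)+\sum_ec_e\norm{d_e(x)}_1 .
\]
To compare with \cite{yu}, let $\ell(x,\lambda)=f(x)+g(x)+\sum_e\ip{\lambda_e}{d_e(x)}$. Let $\lambda^\star$ be an optimal multiplier, so that $\min_{x\in X}\ell(x,\lambda^\star)=F^\star$. If $\norm{\lambda_e^\star}_\infty\le c_e$ for all $e$, then
\begin{equation}\label{eq:gap}
0\le\ell(x,\lambda^\star)-\ell(x^\star,\lambda^\star)\le P_c(x)-F^\star .
\end{equation}
The middle term is the gap bounded in \cite{yu}. If $2\norm{\lambda_e^\star}_\infty\le c_e$, then $P_c(x)-F^\star$ also bounds the disagreement $\frac12\sum_ec_e\norm{d_e(x)}_1$, which that gap does not control.

For $u\in[-1,1]^n$, define the edge energy and, for $k\geq1$, its prediction:
\begin{align*}
T_e^k(x,u)&=-A_k\ip{u}{d_e(y^k)}+\tfrac k2\ip{m_e(x)}{u^2}+22(k+1)\sum_{i\in e}\psi(x_i),\\
\widetilde T_e^k(u)&=-A_k\ip{u}{d_e(z^k)}+\tfrac k2\ip{m_e(x^{k-1})}{u^2}+22(k+1)\sum_{i\in e}\psi(x_i^{k-1}).
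\end{align*}
The vector $u_e^k$ minimizes $\widetilde T_e^k$ over $[-1,1]^n$. Since $A_k(y^k-z^k)=k(x^k-x^{k-1})$,
\begin{equation}\label{eq:rem}
T_e^k(x,u)-\widetilde T_e^k(u)=-k\ip{u}{d_e(x^k-x^{k-1})}+\tfrac k2\ip{m_e(x-x^{k-1})}{u^2}+22(k+1)\sum_{i\in e}\big(\psi(x_i)-\psi(x_i^{k-1})\big).
\end{equation}
We write $h_i^k=h(x_i^k,x_i^{k-1})$. When $x$ and $k$ are fixed, we also write $h_i=h(x_i,x_i^k)$.

The next lemma shows that $u_e^k$ nearly minimizes the true edge energy, with an error that does not involve $n$. It does not require consecutive iterates to be close in ratio, which could fail for a general $g_i$.

\begin{lemma}\label{lem:edge}
For all $k\ge1$, $x\in X$ and $u\in[-1,1]^n$,
\[
T_e^k(x,u)-T_e^k(x,u_e^k)\ge-k\sum_{i\in e}\big(6h_i^2+16(h_i^k)^2\big).
\]
\end{lemma}
\begin{proof}
For scalars $p,q\ge0$ we have $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$. Hence, for $|\delta|\le2$ and $\mu>0$,
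\begin{equation}\label{eq:scalar}
|q-p|\,|\delta|\le\mu p\delta^2+(\mu^{-1}+2)(\sqrt q-\sqrt p)^2 .
\end{equation}
Now let $\delta=u-u_e^k$. Since $u_e^k$ minimizes the separable quadratic $\widetilde T_e^k$ over the cube,
\[
\widetilde T_e^k(u)-\widetilde T_e^k(u_e^k)\ge\tfrac k2\ip{m_e(x^{k-1})}{\delta^2}.
\]
Apply \eqref{eq:rem} at $u$ and at $u_e^k$, and use $|u^2-(u_e^k)^2|\le2|\delta|$. The entropy terms cancel, and
\begin{equation}\label{eq:coord}
T_e^k(x,u)-T_e^k(x,u_e^k)\ge k\sum_{i\in e}\sum_{j=1}^n\Big(\tfrac14x_{ij}^{k-1}\delta_j^2-|x_{ij}^k-x_{ij}^{k-1}||\delta_j|-\tfrac12|x_{ij}-x_{ij}^{k-1}||\delta_j|\Big).
\end{equation}
Apply \eqref{eq:scalar} with $p=x_{ij}^{k-1}$, taking $\mu=1/8$ for the second term and $\mu=1/4$ for the third. The multiples of $\delta_j^2$ cancel, so the right side is at least
\[
-k\sum_{i\in e}\big(10(h_i^k)^2+3h(x_i,x_i^{k-1})^2\big).
\]
Finally, $h(x_i,x_i^{k-1})^2\le2h_i^2+2(h_i^k)^2$.
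\end{proof}

Let $\hat f^k(x)=f(z^k)+\ip{\nabla f(z^k)}{x-z^k}+\ip{\eta^k}{x-x^\star}$. For $x\in X$ with $g(x)<\infty$ and $u=(u_e)$ with entries in $[-1,1]$, define
\begin{equation}\label{eq:Q}
Q_k(x,u)=\sum_{s=1}^ks\Big(\hat f^s(x)+g(x)+\sum_ec_e\ip{u_e^s}{d_e(x)}\Big)+\sum_ib_i^k\psi(x_i)+\sum_ec_eT_e^k(x,u_e).
\end{equation}
The $x$-update in \eqref{alg} says exactly that $x^k$ minimizes $Q_k(\cdot,u^k)$. Our energy function is
\[
V_0=0,\qquad V_k=Q_k(x^k,u^k)-16k\sum_ic_i(h_i^k)^2 .
\]

\begin{lemma}\label{lem:diss}
Under Assumption~\ref{asp}, the iterates of \eqref{alg} satisfy, for all $k,K\ge1$,
\begin{align}
V_k-V_{k-1}&\ge k\big(\hat f^k(x^k)+g(x^k)\big)+\sum_ib_i^{k-1}B(x_i^k,x_i^{k-1}),\label{eq:step}\\
V_K&\le A_K\Big(F^\star-\sum_ec_e\norm{d_e(y^K)}_1+\frac{88\Psi+1}K\sum_ec_e\Big)+\Psi\sum_ib_i^K.\label{eq:top}
\end{align}
\end{lemma}
\begin{proof}
We first show that, for all $k\ge0$ and all $x,u$,
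\begin{equation}\label{eq:min}
Q_k(x,u)\ge V_k+\sum_i\big(b_i^kB(x_i,x_i^k)+16(k+1)c_ih_i^2\big).
\end{equation}
We then evaluate this at the next iterate and at the solution.

\emph{Part 1):} For $k=0$ we have $Q_0(x,u)=\sum_i(b_i^0+22c_i)B(x_i,x_i^0)$, so \eqref{eq:min} follows from $B\ge h^2$. For $k\ge1$, Lemmas~\ref{lem:prox} and~\ref{lem:edge} give
\begin{align*}
Q_k(x,u^k)-Q_k(x^k,u^k)&\ge\sum_i\big(b_i^k+22(k+1)c_i\big)B(x_i,x_i^k),\\
Q_k(x,u)-Q_k(x,u^k)&\ge-k\sum_ic_i\big(6h_i^2+16(h_i^k)^2\big).
\end{align*}
Adding these and using $B\ge h^2$ proves \eqref{eq:min}.

\emph{Part 2):} In $Q_k(x^k,u^k)-Q_{k-1}(x^k,u^k)$, the two terms involving $d_e$ cancel, because $A_ky^k-A_{k-1}y^{k-1}=kx^k$. The entropy and magnetic terms are non-negative and have non-decreasing weights. Hence
\[
Q_k(x^k,u^k)\ge Q_{k-1}(x^k,u^k)+k\big(\hat f^k(x^k)+g(x^k)\big).
\]
Bounding $Q_{k-1}(x^k,u^k)$ by \eqref{eq:min} gives \eqref{eq:step}.

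\emph{Part 3):} By \eqref{eq:min}, $V_K\le Q_K(x^\star,u)$ for $u_e=\operatorname{sign}d_e(y^K)$. We have $\hat f^s(x^\star)+g(x^\star)\le F^\star$, $d_e(x^\star)=0$ and $\ip{m_e(x^\star)}{u_e^2}\le1$. Therefore
\[
T_e^K(x^\star,u_e)\le-A_K\norm{d_e(y^K)}_1+K/2+44(K+1)\Psi,
\]
and \eqref{eq:top} follows.
\end{proof}

We begin with exact gradients.

\begin{theorem}[Noiseless gradient]\label{thm:main}
Let Assumption~\ref{asp} hold, and run \eqref{alg} with $\eta^k=0$ and $b_i^k=2\beta_i$. Then for all $K\ge1$,
\begin{equation}\label{eq:main}
P_c(y^K)-F^\star\le\frac{4\Psi\sum_i\beta_i}{K(K+1)}+\frac{(88\Psi+1)\sum_ec_e}{K}.
\end{equation}
\end{theorem}
\begin{proof}
We have $y^k-z^k=\frac k{A_k}(x^k-x^{k-1})$ and $k^2\le2A_k$. Apply smoothness between $z^k$ and $y^k$, convexity of $f$ between $z^k$ and $y^{k-1}$, and the first inequality in \eqref{eq:div}. For any $\eta^k$, this gives
\begin{equation}\label{eq:acc}
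A_kf(y^k)-A_{k-1}f(y^{k-1})\le k\hat f^k(x^k)-k\ip{\eta^k}{x^k-x^\star}+\sum_i2\beta_iB(x_i^k,x_i^{k-1}).
\end{equation}
Convexity of $g$ gives $A_Kg(y^K)\le\sum_{k=1}^Kk\,g(x^k)$. Summing \eqref{eq:step} and \eqref{eq:acc} with $\eta^k=0$, we obtain $A_K(f(y^K)+g(y^K))\le V_K$. Now apply \eqref{eq:top} and divide by $A_K$.
\end{proof}

The same argument handles noise.

\begin{theorem}[Noisy gradient]\label{thm:noise}
Let Assumption~\ref{asp} hold. Suppose that, conditionally on $\eta^1,\dots,\eta^{k-1}$, each $\eta_i^k$ has mean zero and $\mathbb E\norm{\eta_i^k}_\infty^2\le\sigma_i^2$. Run \eqref{alg} with $b_i^k=2\beta_i+\sigma_i(k+1)^{3/2}/\sqrt{\ln n}$. Then $\mathbb E[P_c(y^K)]-F^\star$ is at most the right side of \eqref{eq:main} plus $4\sqrt{\ln n/K}\sum_i\sigma_i$.
\end{theorem}
\begin{proof}
Let $\gamma_i=\sigma_i/\sqrt{\ln n}$. Nodes with $\sigma_i=0$ contribute no new terms. For the others, Young's inequality and \eqref{eq:div} give
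\[
-k\ip{\eta_i^k}{x_i^k-x_i^\star}\le-k\ip{\eta_i^k}{x_i^{k-1}-x_i^\star}+\frac{\sqrt k}{2\gamma_i}\norm{\eta_i^k}_\infty^2+\gamma_ik^{3/2}B(x_i^k,x_i^{k-1}).
\]
The first term on the right has mean zero. The last is covered by the increase of $b_i^{k-1}$ in \eqref{eq:step}. Repeat the proof of Theorem~\ref{thm:main} in expectation, using $\sum_{k\le K}\sqrt k\le\frac23(K+1)^{3/2}$. The bound grows by at most
\[
\frac{(K+1)^{3/2}}{A_K}\sum_i\Big(\gamma_i\ln n+\frac{\sigma_i^2}{3\gamma_i}\Big)\le\frac{2\sqrt2}{\sqrt K}\cdot\frac43\sqrt{\ln n}\sum_i\sigma_i ,
\]
and $8\sqrt2/3<4$.
\end{proof}

For Lipschitz costs, the ratings can be read off the graph. Write $F(v)=\sum_i(f_i(v)+g_i(v))$ for $v\in X_0$.

\begin{corollary}\label{cor:cut}
Suppose each $f_i+g_i$ is $G$-Lipschitz on $X_0$ in the $\ell_1$ norm, and
\begin{equation}\label{eq:cut}
\sum_{e\in\partial S}c_e\ge\frac{2G}N|S|(N-|S|)\qquad\text{for all }S\subseteq\mathcal V .
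\end{equation}
Then $\frac1N\sum_iF(y_i)\le P_c(y)$ for all $y\in X$. Condition \eqref{eq:cut} holds for $c_e=2GN_e$ on the shortest-path tree and $c_e=0$ elsewhere. With this choice, Theorem~\ref{thm:main} gives
\[
\frac1N\sum_iF(y_i^K)-F^\star\le\frac{4\ln n\sum_i\beta_i}{K^2}+\frac{2GW(88\ln n+1)}K .
\]
\end{corollary}
\begin{proof}
The Lipschitz condition gives
\[
\frac1N\sum_iF(y_i)\le f(y)+g(y)+\frac GN\sum_{i,i'}\norm{y_i-y_{i'}}_1 .
\]
For a coordinate $j$, let $S_t=\{i:y_{ij}>t\}$. Then $\sum_{i,i'}|y_{ij}-y_{i'j}|=2\int|S_t|(N-|S_t|)\,dt$, while $\sum_ec_e|d_e(y)_j|=\int\sum_{e\in\partial S_t}c_e\,dt$. Applying \eqref{eq:cut} and summing over $j$ proves the first claim.

For the tree, we may assume $o\notin S$ by symmetry. The path from each node of $S$ to $o$ crosses $\partial S$, so $\sum_{e\in\partial S}c_e\ge2G|S|$. Finally, $\sum_ec_e=2GW$.
\end{proof}

\begin{remark}
A tree is not required. If $\lambda_2$ is the algebraic connectivity of $\mathcal G$, then $|\partial S|\ge\lambda_2|S|(N-|S|)/N$. So the uniform ratings $c_e=2G/\lambda_2$ also satisfy \eqref{eq:cut}, although their sum may be larger.
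\end{remark}

\section{Unknown Multipliers}\label{sec:adapt}
The method of \cite{yu} needs no bound on the multiplier, whereas \eqref{eq:gap} does. We remove this requirement by letting each inductor set its own rating. Choose any edge weights $r_e>0$ and put $l_e=r_e/(212M)^2$. In iteration $k$, after computing $u_e^k$, set
\begin{equation}\label{eq:rate}
c_e^k=\frac{l_e}k\max\big\{0,-\widetilde T_e^k(u_e^k)\big\},
\end{equation}
and use $c_e^k$ in place of $c_e$ in the updates of $\theta^k$ and $x^k$. Both endpoints can evaluate \eqref{eq:rate} in $\mathcal O(n)$ operations with no further communication.

\begin{theorem}[Self-tuned ratings]\label{thm:adapt}
Let Assumption~\ref{asp} hold. Run \eqref{alg} with the ratings \eqref{eq:rate}, $\eta^k=0$ and $b_i^k=2\beta_i+(k+1)r_i$. Then for all $K\ge1$ and all $c\ge0$ simultaneously,
\[
P_c(y^K)-F^\star\le\frac{4\Psi\sum_i\beta_i}{K(K+1)}+\frac1K\sum_e\Big((4\Psi+1)r_e+(217M)^2\frac{c_e^2}{r_e}\Big).
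\]
In particular, for every optimal multiplier $\lambda^\star$, the gap $\ell(y^K,\lambda^\star)-\ell(x^\star,\lambda^\star)$ obeys this bound with $c_e=\norm{\lambda_e^\star}_\infty$.
\end{theorem}
\begin{proof}
We treat the ratings as a third variable and repeat the three parts of Lemma~\ref{lem:diss}. Define
\[
Q_k(x,u,c)=\sum_{s=1}^ks\Big(\hat f^s(x)+g(x)+\sum_ec_e^s\ip{u_e^s}{d_e(x)}\Big)+\sum_ib_i^k\psi(x_i)+\sum_e\Big(c_eT_e^k(x,u_e)+\frac{kc_e^2}{2l_e}\Big).
\]
Then $x^k$ minimizes $Q_k(\cdot,u^k,c^k)$. Let $V_0=0$ and $V_k=Q_k(x^k,u^k,c^k)-k\sum_i(16c_i^k+r_i/2)(h_i^k)^2$.

\emph{Part 1):} We claim that, for all $k\geq0$, all $x,u$ and all $c\geq0$,
\begin{equation}\label{eq:min2}
Q_k(x,u,c)\ge V_k+\sum_i\Big(2\beta_iB(x_i,x_i^k)+(k+1)\big(16c_i+\tfrac{r_i}2\big)h_i^2\Big).
\end{equation}
For $k=0$ this again follows from $B\ge h^2$, so let $k\ge1$. Fix an edge $e$, and put
\[
\Delta_e=|c_e-c_e^k|,\qquad H_e=\sum_{i\in e}(h_i+h_i^k).
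\]
By \eqref{eq:rem}, \eqref{eq:div}, Lemma~\ref{lem:lip} and $k+1\le2k$, every $u'\in[-1,1]^n$ satisfies
\[
|T_e^k(x,u')-\widetilde T_e^k(u')|\le\big(2+\tfrac12+88M\big)kH_e\le89MkH_e .
\]
Let $t_e=\widetilde T_e^k(u_e^k)$, the minimum of $\widetilde T_e^k$. It follows that $T_e^k(x,u_e)\ge t_e-89MkH_e$ and $T_e^k(x,u_e^k)\le t_e+89MkH_e$. With $\mu=\min\{c_e,c_e^k\}$, these bounds and Lemma~\ref{lem:edge} give
\begin{align*}
&c_eT_e^k(x,u_e)-c_e^kT_e^k(x,u_e^k)\\
&\quad=\mu\big(T_e^k(x,u_e)-T_e^k(x,u_e^k)\big)+(c_e-\mu)T_e^k(x,u_e)-(c_e^k-\mu)T_e^k(x,u_e^k)\\
&\quad\ge-kc_e^k\sum_{i\in e}\big(6h_i^2+16(h_i^k)^2\big)+(c_e-c_e^k)t_e-89Mk\Delta_eH_e .
\end{align*}
By \eqref{eq:rate}, $c_e^k$ minimizes $c'\mapsto c't_e+k(c')^2/(2l_e)$ over $c'\ge0$. Hence
\[
(c_e-c_e^k)t_e+\frac k{2l_e}\big(c_e^2-(c_e^k)^2\big)\ge\frac{k\Delta_e^2}{2l_e}.
\]
Lemma~\ref{lem:prox} and $B\ge h^2$ give
\[
Q_k(x,u^k,c^k)-Q_k(x^k,u^k,c^k)\ge\sum_i\big(2\beta_iB(x_i,x_i^k)+(k+1)(r_i+22c_i^k)h_i^2\big).
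\]
Moreover, $h_i\le\sqrt2$ and $32\sqrt2\le17M$ imply, for $i\in e$,
\[
\big(22(k+1)-6k\big)c_e^kh_i^2\ge16(k+1)c_e^kh_i^2\ge16(k+1)c_eh_i^2-17Mk\Delta_eh_i .
\]
Combining the last four displays, we obtain
\begin{align*}
Q_k(x,u,c)-Q_k(x^k,u^k,c^k)\ge{}&\sum_i\Big(2\beta_iB(x_i,x_i^k)+(k+1)(r_i+16c_i)h_i^2-16kc_i^k(h_i^k)^2\Big)\\
&+k\sum_e\Big(\frac{\Delta_e^2}{2l_e}-106M\Delta_eH_e\Big).
\end{align*}
By completing the square and Cauchy--Schwarz, each term of the last sum is at least
\[
-\frac{l_e}2(106M)^2H_e^2=-\frac{r_e}8H_e^2\ge-\frac{r_e}2\sum_{i\in e}\big(h_i^2+(h_i^k)^2\big).
\]
This proves \eqref{eq:min2}.

\emph{Part 2):} At $(x^k,u^k,c^k)$, the terms of $Q_k-Q_{k-1}$ involving $d_e$ cancel as before, and the new quadratic term is non-decreasing in $k$. So \eqref{eq:min2} yields \eqref{eq:step} with $2\beta_i$ in place of $b_i^{k-1}$. Together with \eqref{eq:acc}, this gives $A_K(f(y^K)+g(y^K))\le V_K$.

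\emph{Part 3):} Use $V_K\le Q_K(x^\star,u,c)$ with $u_e=\operatorname{sign}d_e(y^K)$, and recall that $\sum_ir_i=2\sum_er_e$. Then
\[
P_c(y^K)-F^\star\le\frac{4\Psi\sum_i\beta_i}{K(K+1)}+\frac1K\sum_e\Big(4\Psi r_e+(88\Psi+1)c_e+\frac{c_e^2}{l_e}\Big).
\]
To finish, note that $(88\Psi+1)c_e\le88Mc_e\le r_e+(44M)^2c_e^2/r_e$ and $44^2+212^2\le217^2$.
\end{proof}

\begin{remark}\label{rem:compare}
The method of \cite{yu} has resistor weights $r_e$, inductor weights $l'_e$ and a step size $\alpha$. Its Theorems~1 and~3 require $\alpha l'_e\le r_e$ and $1/\alpha\ge\beta+\lambda_{\max}$, where $\lambda_{\max}\ge\frac2N\sum_er_e$ is the largest eigenvalue of the $r$-weighted Laplacian. From the uniform point and zero currents, their bound on the gap is
\[
\frac1{\alpha K}\Big(N\Psi+\sum_e\frac{\norm{\lambda_e^\star}_2^2}{2l'_e}\Big)\ \ge\ \frac{N\beta\Psi}K+\frac1K\sum_e\Big(2\Psi r_e+\frac{\norm{\lambda_e^\star}_2^2}{2r_e}\Big).
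\]
Theorem~\ref{thm:adapt} gains a factor of order $K$ in the first term. It also replaces $\norm{\lambda_e^\star}_2^2$, which can equal $n\norm{\lambda_e^\star}_\infty^2$, by $\mathcal O(\ln^2n)\norm{\lambda_e^\star}_\infty^2$.
\end{remark}

Since Theorem~\ref{thm:adapt} holds for all $c$ at once, restarts confine the $1/K$ term to the non-smooth part.

\begin{corollary}\label{cor:restart}
Suppose each $f_i$ is convex and $\beta$-smooth in $\ell_1$ on all of $\mathbb R^n$, and each $g_i$ is $G$-Lipschitz in $\ell_1$ on $X_0$. Let $\varepsilon_0\ge F(\mathbf 1/n)-F^\star$ be known, and let $0<\varepsilon\le\varepsilon_0/2$. With restarts, the method of Theorem~\ref{thm:adapt} finds $v\in X_0$ with $F(v)-F^\star\le\varepsilon$ in
\[
\mathcal O\Big(M^{3/2}\Big(\sqrt{\beta DW/\varepsilon}+GW/\varepsilon\Big)+D\ln(\varepsilon_0/\varepsilon)\Big)
\]
rounds. For $g=0$, this is an $\mathcal O(1/K^2)$ rate.
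\end{corollary}
\begin{proof}
Suppose the root $o$ holds a point $\hat v$ with $F(\hat v)-F^\star\le\hat\varepsilon$. In $2D$ rounds it broadcasts $\hat v$ and collects $\sum_{i\ne o}\nabla f_i(\hat v)$. Each node $i\ne o$ subtracts $\ip{\nabla f_i(\hat v)}{\cdot}$ from its cost, and the root adds the sum of these linear functions to its own. This leaves $F$ unchanged. Run $K$ iterations on the shortest-path tree with $r_e=\rho N_e$, where $\rho=\hat\varepsilon K/(32MW)$.

Let $y=y^K$, $\varepsilon'=F(y_o)-F^\star$ and $\xi_i=\norm{\nabla f_i(y_o)-\nabla f_i(\hat v)}_\infty$. Let $v^\star$ minimize $F$. By \cite[Thm.~2.1.5]{nesterov},
\[
\norm{\nabla f_i(v)-\nabla f_i(v^\star)}_\infty^2\le2\beta\big(f_i(v)-f_i(v^\star)-\ip{\nabla f_i(v^\star)}{v-v^\star}\big).
\]
By optimality of $v^\star$, for $v\in X_0$ the right sides sum to at most $2\beta(F(v)-F^\star)$. Hence $\sum_i\xi_i^2\le4\beta(\varepsilon'+\hat\varepsilon)$.

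By convexity, the modified cost of node $i\neq o$ at $y_o$ exceeds its value at $y_i$ by at most $(\xi_i+G)\norm{y_i-y_o}_1$. So $F(y_o)\le P_c(y)$ for the modified costs, where $c_e$ is the sum of $\xi_i+G$ over the nodes below $e$. Cauchy--Schwarz gives $\sum_ec_e^2/N_e\le2D\sum_i\xi_i^2+2G^2W$. Theorem~\ref{thm:adapt} now yields
\[
\varepsilon'\le\frac{4MN\beta}{K^2}+\frac{\hat\varepsilon}8+\frac{32\cdot217^2M^3W}{\hat\varepsilon K^2}\Big(8\beta D(\varepsilon'+\hat\varepsilon)+2G^2W\Big).
\]
Take $K\ge CM^{3/2}(\sqrt{\beta DW/\hat\varepsilon}+GW/\hat\varepsilon)$ with a large absolute constant $C$. Since $N\le2W$, the right side is at most $\hat\varepsilon/4+(\varepsilon'+\hat\varepsilon)/8$. Thus $\varepsilon'\le\hat\varepsilon/2$. Summing the costs of the stages $\hat\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$ proves the claim.
\end{proof}

\section{Linearly Coupled Variables}\label{sec:lin}
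In some problems the nodes must agree only on linear images of their variables. Let node $i$ hold a matrix $R_i\in\mathbb R^{p\times n}$ whose columns have $\ell_1$ norm at most one, and let $|R_i|$ be its entrywise absolute value. For $e=(a,b)$, redefine
\[
d_e(x)=R_ax_a-R_bx_b,\qquad m_e(x)=\tfrac12\big(|R_a|x_a+|R_b|x_b\big).
\]
In the updates of $\theta_i^k$ and $x_i^k$, replace $u_e^k$ by $R_i^\top u_e^k$ and $(u_e^k)^2$ by $|R_i|^\top(u_e^k)^2$. Node $i$ sends $R_ix_i^k$ and $|R_i|x_i^k$, which coincide if $R_i\ge0$. For example, $R_i=[I,-I]$ covers optimization over the $\ell_1$ ball.

\begin{theorem}[Linear coupling]\label{thm:lin}
With these changes, Theorems~\ref{thm:main}, \ref{thm:noise} and~\ref{thm:adapt} hold as stated.
\end{theorem}
\begin{proof}
The point $x^k$ still minimizes $Q_k$ in $x$, the vector $u_e^k$ still minimizes $\widetilde T_e^k$, and \eqref{eq:rem} is unchanged. The inner sum in \eqref{eq:coord} becomes
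\[
\sum_{t=1}^p\sum_{j=1}^n|R_i|_{tj}\Big(\tfrac14x_{ij}^{k-1}\delta_t^2-|x_{ij}^k-x_{ij}^{k-1}||\delta_t|-\tfrac12|x_{ij}-x_{ij}^{k-1}||\delta_t|\Big).
\]
Applying \eqref{eq:scalar} to each term and using $\sum_t|R_i|_{tj}\le1$ proves Lemma~\ref{lem:edge}. The remaining arguments use only that $d_e$ and $m_e$ are linear, that $m_e\ge0$ on $X$, that $d_e(x^\star)=0$, and that $\norm{d_e(x)}_1$ and $2\norm{m_e(x)}_1$ are at most $\sum_{i\in e}\norm{x_i}_1$. All of these still hold.
\end{proof}

\begin{remark}[Wasserstein barycenters]
Let node $i$ hold a histogram $q_i$ on $p$ points, and let $C\in[0,1]^{p\times p}$ be a cost matrix. Take $x_i$ to be a transport plan, so that $n=p^2$, and let $R_ix_i$ be its row marginal. Let $f_i=0$. Let $g_i(x_i)=\ip{C}{x_i}$ if the column marginal is $q_i$, and $+\infty$ otherwise. The mirror step is an entrywise exponential followed by a column scaling, and costs $\mathcal O(p^2)$.

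The optimal transport cost to $q_i$ is $\frac12$-Lipschitz in the row marginal and is at most $g_i(x_i)$. So the proof of Corollary~\ref{cor:cut} applies to the marginals $R_iy_i^K$. Averaged over the nodes, their error in the mean transport cost is at most $(176\ln p+1)W/(NK)$. Accuracy $\varepsilon$ thus takes $\mathcal O(\frac WNp^2\ln p/\varepsilon)$ operations per node on average. Up to logarithms and graph factors, the distributed mirror-prox method \cite{rogozin} takes $p^{5/2}/\varepsilon$, while $p^2/\varepsilon$ per histogram is the centralized bound of \cite{dt}.
\end{remark}

\section{Lower Bounds}\label{sec:low}
We first show that the factor $\sqrt n$ belongs to the RLC method itself, and not only to its analysis. Two nodes with linear costs suffice.

\begin{proposition}\label{prop:rlc}
Let $N=2$ and $g=0$, and split the coordinates into three blocks of size $n/3$. Let $f_1$ and $f_2$ be linear, with slopes $(0,1,\frac14)$ and $(1,0,\frac14)$ on the three blocks. Run the RLC method of \cite{yu} with the entropy, from the uniform point and zero current, with any parameters allowed by \cite[Thm.~1]{yu}. If $K\le\sqrt n/3$, then its averaged output $\bar x^K$ satisfies $F(\bar x_i^K)-F^\star\ge1/6$ at both nodes.
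\end{proposition}
\begin{proof}
In the notation of Remark~\ref{rem:compare}, $\lambda_{\max}=2r$, so $\alpha r\le1/2$ and $\alpha^2l'\le1/2$. Index the iterates from $x^1$ as in \cite{yu}, and let $d^k=x_1^k-x_2^k$. The update is
\[
x_i^{k+1}\propto x_i^k\exp\Big(-\alpha\nabla f_i\mp\big(\alpha rd^k+\alpha^2l'\textstyle\sum_{s=2}^kd^s\big)\Big).
\]
The iterates are constant on each block, so $\norm{d^k}_\infty\le3/n$. The coupling term at step $k$ therefore has entries of size at most $3k/(2n)$. Over $K$ steps it changes the log-ratio of any two coordinates by at most $3K^2/n\le\ln2$.

Each node has a block whose slope is smaller than that of the third block. That block keeps at least half as much mass as the third. So the third block has mass at most $2/3$ in every iterate, and hence in the average. Since $F$ has slopes $(1,1,\frac12)$, the error is at least $1/6$.
\end{proof}

On this instance, Corollary~\ref{cor:cut} gives an average error below $1/6$ after $\mathcal O(\ln n)$ iterations of \eqref{alg}.

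We next consider a broad class of methods. At each time $0,1,\dots,K$, every node computes a list of vectors in $\mathbb R^n$. Between consecutive times it may send any of them to its neighbors, and its output is one of them. We call the method \emph{equivariant} if each vector computed by node $i$ is fixed by every coordinate permutation that preserves $f_i$, $g_i$ and all vectors that node $i$ has received. Local computation and the number of vectors per message are unlimited. Methods built from gradients, entrywise operations, and Euclidean or entropic proximal steps are equivariant when started from constant vectors. This includes \eqref{alg} and the RLC method.

The proof below splits a chain between two distant groups of nodes, as in \cite{as,scaman}. It finds the groups by the ball-growing argument of \cite{lr}.

\begin{theorem}[Every graph]\label{thm:low}
Let $K$ be at least the diameter of $\mathcal G$, let $n\ge2K+4$, and let $G>0$. There are differentiable convex local costs, each $G$-Lipschitz in $\ell_1$, such that every output $v\in X_0$ of every equivariant method with $K$ rounds satisfies
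\[
F(v)-F^\star\ge\frac{GW}{84K\log_2N}.
\]
\end{theorem}
\begin{proof}
Let $\omega$ be the maximum of $\min\{|S|,|S'|\}\dist(S,S')$ over non-empty $S,S'\subseteq\mathcal V$. We prove a lower bound in terms of $\omega$, and then compare $\omega$ with $W$.

\emph{Part 1):} Take maximizing sets, which we may assume have equal size. Put $\Delta=\dist(S,S')\le K$ and $J=\lfloor K/\Delta\rfloor+2\le3K/\Delta$. Define $\xi_0(v)=1/J$ and $\xi_t(v)=v_{2t-1}-v_{2t}$ for $1\le t\le J$. Let
\[
\phi(s)=\max_{|w|\le1}\Big(ws-\frac{w^2}{2J^2}\Big).
\]
This function is even, convex, differentiable, non-negative and $1$-Lipschitz. It satisfies $\phi(0)=0$ and $\phi(s)\ge|s|-1/(2J^2)$.

Call $G\phi(\xi_t-\xi_{t-1})$ the \emph{link} $t$. Each node of $S$ holds the sum of the odd links, each node of $S'$ holds the sum of the even links, and all other costs are zero. Links of equal parity involve disjoint coordinates, so each cost is $G$-Lipschitz. The point with $v_{2t-1}=1/J$ for all $t\le J$ shows that $F^\star=0$. If $\xi_J(v)=0$, then $\sum_t|\xi_t-\xi_{t-1}|\ge1/J$, and so
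\begin{equation}\label{eq:low}
F(v)\ge\frac{G|S|}{2J}\ge\frac{G\omega}{6K}.
\end{equation}

Let $\pi_t$ swap the coordinates $2s-1$ and $2s$ for all $t\le s\le J$. It preserves every link except link $t$. Say that a vector \emph{reaches} $t$ if $\pi_t$ does not fix it. A vector that reaches $t+1$ also reaches $t$. Let $\tau_t$ be the first time at which some node computes a vector that reaches $t$.

By equivariance, a node that does not hold link $t$ can compute such a vector only after receiving one. Tracing these messages back, a node at distance at least $\Delta$ from the holders of link $t$ cannot do so before time $\tau_t+\Delta$. The first vector that reaches $t+1$ is computed by a holder of link $t+1$, and it also reaches $t$. Hence $\tau_{t+1}\ge\tau_t+\Delta$, and $\tau_J\ge(J-1)\Delta>K$. Every output therefore has $\xi_J=0$ and satisfies \eqref{eq:low}.

\emph{Part 2):} It remains to show that $W\le14\omega\log_2N$. Let $\rho=6\omega/N$. Repeat the following step until no node remains. Pick a remaining node, and let $U_j$ be the set of remaining nodes within distance $j\rho$ of it in $\mathcal G$. Take the least $j\ge0$ with $|U_{j+1}|\le2|U_j|$, so that $j\le\log_2N$. Call $U_j$ a \emph{core}, and delete $U_{j+1}$.

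The cores contain at least $N/2$ nodes in total, and any two are more than $\rho$ apart. If each had fewer than $N/6$ nodes, we could split them into two groups of at least $N/6$ nodes each. This would give $\omega>\rho N/6=\omega$. So some core $U$ has at least $N/6$ nodes, all within distance $\rho\log_2N$ of its center.

By the definition of $\omega$, the $t$-th farthest node from $U$ is at distance at most $\omega/\min\{t,N/6\}$ from $U$. Summing the distances to the center of $U$ gives
\[
W\le N\rho\log_2N+\sum_{t=1}^N\Big(\frac\omega t+\frac{6\omega}N\Big)\le\omega(6\log_2N+\ln N+7)\le14\omega\log_2N.\qedhere
\]
\end{proof}

\begin{remark}
Treating these costs as the terms $g_i$, with $f_i=0$, Corollary~\ref{cor:cut} gives the upper bound $\mathcal O(GW\ln n/K)$. On every connected graph, the two bounds differ by a factor $\mathcal O(\ln n\ln N)$.
\end{remark}

\section{Conclusion}\label{sec:end}
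Saturating inductors with potential-dependent inductance remove the polynomial dimension dependence from the RLC method on the simplex. The new method keeps one gradient, one mirror step and one exchange per iteration, accelerates the smooth term, and allows private non-smooth terms. For Lipschitz costs, its round complexity is optimal among equivariant methods on every graph, up to logarithms.

The analysis covers the entropy on undirected graphs, and not the general mirror maps of \cite{yu}. The constants are large and have not been optimized, and we report no numerical experiments. Other mirror maps, and the logarithmic gap between Corollary~\ref{cor:cut} and Theorem~\ref{thm:low}, are left for future work.

\end{document}
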